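\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\proba}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calP}{\mathcal P}
\newcommand{\calN}{\mathcal N}
\newcommand{\calE}{\mathcal E}
\newcommand{\calR}{\mathcal R}
\newcommand{\s}{\mathsf s}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\wt}{\widetilde}
\newcommand{\weakto}{\Rightarrow}

\title[Microscopic limits for Chinese restaurant permutations]{Microscopic limits and arithmetic phase transitions for characteristic polynomials of Chinese restaurant permutations}
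\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\begin{abstract}
We study the characteristic polynomial of the $n\times n$ permutation matrix induced by the Chinese restaurant process with $(\alpha,\theta)$-seating, $\alpha\in[0,1)$, $\theta>-\alpha$, in a window of size $1/n$ around $e^{2\pi\ii\gamma}$. Here $\gamma$ is irrational, with continued fraction denominators $q_k$. The polynomial, divided by its value at the center, converges in distribution if and only if $q_{k+1}^\alpha=o(q_k)$ when $\alpha>0$, and if and only if $\log q_{k+1}=o(q_k)$ when $\alpha=0$. This answers a question of Garza and Wang. We prove an asymptotic factorization valid at every irrational angle, and determine all laws that arise as subsequential limits at such angles. Limits with a Gaussian factor exist exactly when $\alpha>(\sqrt5-1)/2$. For $\alpha=0$, our condition is also necessary and sufficient for the central limit theorem of Hambly, Keevash, O'Connell and Stark. Finally, for each $\alpha\in(1/2,1)$ we construct frequencies asymptotic to $cj^{-1/\alpha}$ for which the microscopic limit fails at every irrational angle.
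\end{abstract}
\maketitle

\section{Introduction}
Random permutation matrices have long served as a testing ground for questions first raised for random unitary matrices. Their eigenvalue counts were studied by Wieand \cite{W}, and their linear statistics by Ben Arous and Dang \cite{BD}. For characteristic polynomials, the central limit theorem of Keating and Snaith \cite{KS} has a counterpart due to Hambly, Keevash, O'Connell and Stark \cite{HKOS}, and the microscopic limit of Chhaibi, Najnudel and Nikeghbali \cite{CNN} has one due to Bahier \cite{Ba}. The eigenvalues of a permutation matrix are roots of unity, so the behavior at a point $e^{2\pi\ii\gamma}$ depends on the rational approximations of $\gamma$. Both counterparts were proved for $\gamma$ of finite type, that is, of finite irrationality exponent.

We consider the permutation matrices $(M_n)_{n\in\N}$ induced by the Chinese restaurant process with $(\alpha,\theta)$-seating \cite{P}, where throughout
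\[
\alpha\in[0,1)\quad\mbox{and}\quad\theta>-\alpha.
\]
The case $\alpha=0$ is that of Ewens measures. For $\alpha>0$, Garza and Wang \cite{GW} proved functional central limit theorems for the logarithm of $\chi_n(w):=\det(I-wM_n)$ off the unit circle, and left open the counterpart of Bahier's theorem. Their question concerns the random entire functions
\begin{equation}\label{eq:xi_n}
\xi_{n,\gamma}(z):=e^{-\pi\ii z}\,\frac{\chi_n(e^{2\pi\ii(\gamma+z/n)})}{\chi_n(e^{2\pi\ii\gamma})},\quad z\in\CC,
\end{equation}
with $\gamma$ irrational. Bahier's theorem assumes that the asymptotic frequencies of the cycles decay exponentially. For $\alpha>0$ they decay polynomially. There are then about $n^\alpha$ cycles, and roots of unity of small order are eigenvalues of high multiplicity.

The main contribution of this paper is a description of $\xi_{n,\gamma}$ at every irrational angle. Let $p_k/q_k$ be the convergents of $\gamma$, and set
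\[
V(u):=u^\alpha\ \mbox{ if }\alpha>0,\qquad V(u):=\log u\ \mbox{ if }\alpha=0.
\]
Theorem \ref{thm:iff} shows that $\xi_{n,\gamma}$ converges in distribution if and only if
\begin{equation}\label{eq:cond}
\lim_{k\to\infty}\frac{V(q_{k+1})}{q_k}=0.
\end{equation}
In words, the permutation of size $q_{k+1}$ must have $o(q_k)$ cycles. The convergence then holds conditionally on the frequencies as well, and the limit $\xi$ is an explicit product of sines. The same condition characterizes the convergence of the eigenvalue point process near $e^{2\pi\ii\gamma}$. For $\alpha>0$, the irrational angles that violate it form a set of Hausdorff dimension $2\alpha/(1+\alpha)$. For $\alpha=0$, it replaces the finite type assumption of \cite{Ba} by the optimal one. Theorem \ref{thm:CLT} shows that, for $\alpha=0$, it is also the optimal assumption in the central limit theorem of \cite{HKOS}.

When \eqref{eq:cond} fails there is still an asymptotic formula. Theorem \ref{thm:factor} writes $\xi_{n,\gamma}$ as the product of a function converging to $\xi$, an exponential, and a power of one linear function with an asymptotically mixed Poisson exponent. From it we determine, in Theorem \ref{thm:class}, all laws that occur as subsequential limits at irrational angles. The answer changes at $\alpha=(\sqrt5-1)/2$. Above this value, two rational approximations of $\gamma$ can act at the same time and their leading effects can cancel. This produces limits with a Gaussian factor, which are entire functions of order two. At or below this value, all limits are of exponential type.

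\begin{remark}
The limit theorems of \cite{GW} use only that the ranked frequencies satisfy $P_j\sim cj^{-1/\alpha}$, as in the Karlin model \cite{K}. This information does not decide the microscopic problem. Theorem \ref{thm:Karlin} shows that it guarantees convergence for irrationality exponents below $1+1/(2\alpha)$, and for none above. The threshold for the Chinese restaurant process is $1+1/\alpha$.
\end{remark}

The form of $\xi$, and its derivation from the equidistribution of the long cycles, go back to \cite{Ba}. Unions of randomly shifted lattices, such as its zero set, appear in Najnudel and Nikeghbali \cite{NN}. The influence of rational angles is central in the work of Cook and Zeitouni \cite{CZ} on the maximum of $|\chi_n|$ for uniform permutations; see \cite{Lu} for recent progress. Mixed Poisson limits for the number of cycles of one given length of order $n^{\alpha/(1+\alpha)}$ are studied in \cite{BKW,GW2}. Our starting observation is that, once the eigenvalues at the convergents of $\gamma$ are divided out, a lattice point count controls all short cycles with no Diophantine assumption. The multiplicities of the eigenvalues that were divided out can then be approximated in total variation.

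Section \ref{sec:CRP} reviews the model and collects elementary estimates. Section \ref{sec:factor} proves the factorization, and Section \ref{sec:class} classifies the limits. Section \ref{sec:iff} proves the criterion \eqref{eq:cond} and compares it with the Karlin model. Section \ref{sec:CLT} treats the central limit theorem for $(0,\theta)$-permutations.

\section{Chinese restaurant processes}\label{sec:CRP}
Start from the permutation $\sigma_1$ of $\{1\}$. If $\sigma_n$ has $k$ cycles, then $n+1$ becomes a fixed point of $\sigma_{n+1}$ with probability $(\theta+k\alpha)/(n+\theta)$. It is inserted into a given cycle of length $\ell$, at a uniformly chosen place, with probability $(\ell-\alpha)/(n+\theta)$. Cycles are also called tables, and their elements customers. Let $M_n$ be the matrix of $\sigma_n$, and $C_{n,\ell}$ its number of $\ell$-cycles. The letters $c,C$ denote positive constants that may change from line to line. We use the following facts from \cite[Chapters 2--4]{P} and \cite{PY}.

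The tables have asymptotic frequencies $P_1>P_2>\cdots>0$ with sum one, which generate a $\sigma$-algebra $\calP$. Given $\calP$, the customers choose their tables independently, table $j$ having probability $P_j$. Write $L_{n,j}$ for the size of table $j$ at time $n$. The number of cycles of $\sigma_n$ is almost surely asymptotic to $\s V(n)$. Here $\s=\theta$ if $\alpha=0$. If $\alpha>0$, then $\s$ is the $\alpha$-diversity, which is positive and $\calP$-measurable.

Let $r_1>r_2>\cdots$ be a Poisson process on $(0,\infty)$ with intensity
\begin{equation}\label{eq:rho}
\rho(\dd r)=\frac{\alpha r^{-1-\alpha}}{\Gamma(1-\alpha)}\dd r\ \mbox{ if }\alpha>0,\qquad \rho(\dd r)=\theta r^{-1}e^{-r}\dd r\ \mbox{ if }\alpha=0,
\end{equation}
and let $\tau:=\sum_jr_j$. If $\alpha=0$ or $\theta=0$, we may take $P_j=r_j/\tau$, and in the latter case $\s=\tau^{-\alpha}$. For $\alpha>0$, the law of $(P_j)_{j\in\N}$ for any $\theta$ is absolutely continuous with respect to its law for $\theta=0$. Finally, with $(a)_m$ the rising factorial,
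\begin{equation}\label{eq:EC}
\esp C_{n,\ell}=\binom n\ell\frac{(1-\alpha)_{\ell-1}(\theta+\alpha)_{n-\ell}}{(\theta+1)_{n-1}}\le Cn^\alpha\ell^{-1-\alpha},\quad 1\le\ell\le n/2.
\end{equation}

\subsection{Poisson approximations}
A sum of independent Bernoulli variables with parameters at most $p$ is within total variation distance $p$ of the Poisson law with the same mean \cite{BH}. Given $\calP$, let $\wt L_{n,j}$ be independent Poisson variables with means $nP_j$. For any set $S$ of tables, the conditional laws given $\calP$ satisfy
\begin{equation}\label{eq:TV}
d_{\rm TV}\big((L_{n,j})_{j\in S},(\wt L_{n,j})_{j\in S}\big)\le\sum_{j\in S}P_j.
\end{equation}
Indeed, the sums of the two vectors obey this bound, and the vectors have the same law given their sums.

Let $X$ be an integer-valued random variable with a unimodal law. If any $w$ consecutive integers include at most $m$ elements of a set $B$, then
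\begin{equation}\label{eq:unimodal}
\proba(X\in B)\le m\Big(\frac1w+\max_\ell\proba(X=\ell)\Big).
\end{equation}
To see this, integrate $|B\cap I|\le m(|I|/w+1)$ over the upper level sets $I$ of the mass function, which are intervals. A Poisson variable $X_u$ with mean $u$ has atoms at most $u^{-1/2}$, and Chebyshev's inequality gives
\begin{equation}\label{eq:Cheb}
\proba(X_u\ge q)\le 4u/q^2,\quad u\le q/2.
\end{equation}
Consequently, if $B\subset\N$ and distinct elements of $B\cup\{0\}$ differ by at least $q$, then
\begin{equation}\label{eq:sep}
\sup_{u>0}\proba(X_u\in B)\le Cq^{-1/2}.
\end{equation}

\subsection{Cycle lengths and continued fractions}
Fix an irrational $\gamma$ with convergents $p_k/q_k$, $k\ge0$, and write $\|t\|$ for the distance from $t$ to $\Z$. We recall from \cite[Chapter 1]{Bu} that $q_{k+1}=a_{k+1}q_k+q_{k-1}$, where the $a_k$ are the partial quotients. In particular $q_{k+2}\ge2q_k$, so that sums of powers of $q_k$ behave like geometric series. The sign of $p_k/q_k-\gamma$ is $(-1)^{k+1}$, and
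\begin{equation}\label{eq:CF}
\frac1{q_{k+1}+q_k}<|q_k\gamma-p_k|<\frac1{q_{k+1}},\qquad \|q\gamma\|>\frac1{2q_k}\ \mbox{ for }1\le q<q_k.
\end{equation}
By Legendre's theorem, a fraction $a/\ell$ not equal to a convergent satisfies $|\ell\gamma-a|\ge1/(2\ell)$.

The first lemma concerns long cycles. It holds for any positive frequencies with sum one.

\begin{lemma}\label{lem:long}
{\rm(i)} Fix $J\in\N$. Almost surely, the conditional law of $(L_{n,j}\gamma\bmod1)_{j\le J}$, given $\calP$ and $(L_{n,j})_{j>J+1}$, converges to the uniform law on $(\R/\Z)^J$.

{\rm(ii)} For each $j$ there is a finite $\calP$-measurable $C_j$ such that $\proba(L_{n,j}\in q\N\mid\calP)\le C_jq^{-1/2}$ for all $n,q\in\N$. Hence
\[
\lim_{k_0\to\infty}\sup_n\proba(L_{n,j}\in q_k\N\mbox{ for some }k\ge k_0)=0.
\]
\end{lemma}
\begin{proof}
Under the conditioning in (i), $(L_{n,j})_{j\le J+1}$ is multinomial with $m_n\to\infty$ trials. The Fourier coefficient at $h\in\Z^J\setminus\{0\}$ is
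\[
\bigg(\frac{P_{J+1}+\sum_{j\le J}P_je^{2\pi\ii h_j\gamma}}{P_1+\cdots+P_{J+1}}\bigg)^{m_n}\to0.
\]
The probability in (ii) vanishes for $q>n$. For $q\le n$, apply \eqref{eq:unimodal} to a binomial variable whose atoms are $O(n^{-1/2})$.
\end{proof}

The second lemma concerns short cycles. For $\ell\in\N$ let $a$ be the integer nearest to $\ell\gamma$. We call $\ell$ \emph{resonant, with index $k$,} if $a/\ell=p_k/q_k$. In this case $q_k$ divides $\ell$. Let $\calR$ be the set of resonant lengths, and set
\[
g_n(\ell):=\min\Big\{1,\frac{\ell}{n\|\ell\gamma\|}\Big\},\qquad g_n(0):=0.
\]

\begin{lemma}\label{lem:count}
For every irrational $\gamma$, $L\ge1$ and $\delta>0$,
\begin{equation}\label{eq:count}
\#\{\ell\le L:\ell\notin\calR,\ \|\ell\gamma\|\le\delta\}\le8L\delta.
\end{equation}
Moreover, with an absolute constant $C$,
\begin{equation}\label{eq:sum g}
\sum_{\ell\le L,\ \ell\notin\calR}g_n(\ell)\le C\frac{L^2}n\log\frac{en}L,\quad 1\le L\le n.
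\end{equation}
\end{lemma}
\begin{proof}
Let $S$ be the set of $(\ell,a)\in\Z^2$ with $|\ell|\le L$ and $|\ell\gamma-a|\le\delta$. Suppose first that $S$ is not contained in a line. Its convex hull has area $A\in[1/2,4L\delta]$, and Pick's theorem gives $|S|\le2A+2$. By symmetry, at most $A+1/2\le8L\delta$ points of $S$ have $\ell>0$.

Otherwise, the points of $S$ with $\ell>0$, if any, are the first $m$ multiples of a primitive vector $(\ell',a')$. If $a'/\ell'$ is a convergent, the set in \eqref{eq:count} is empty. If it is not, Legendre's theorem gives $L\delta\ge m^2\ell'|\ell'\gamma-a'|\ge m/2$. This proves \eqref{eq:count}. The sum in \eqref{eq:sum g} is therefore at most $\int_0^1\min\{L,8L^2/(ny)\}\dd y$.
\end{proof}

\section{An asymptotic factorization at irrational angles}\label{sec:factor}
Let $H(\CC)$ be the space of entire functions, with the metric $\sum_m2^{-m}\min\{1,\sup_{|z|\le m}|f(z)-g(z)|\}$. Each $\ell$-cycle contributes the factor $1-w^\ell$ to $\chi_n(w)$, so \eqref{eq:xi_n} reads
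\[
\xi_{n,\gamma}(z)=\prod_{j:L_{n,j}>0}\frac{\sin\pi L_{n,j}(\gamma+z/n)}{\sin\pi L_{n,j}\gamma}.
\]
Let $(U_j)_{j\in\N}$ be i.i.d.~uniform variables on $(0,1)$, independent of $\calP$, and set
\[
\xi(z):=\prod_{j=1}^\infty\frac{\sin\pi(U_j+P_jz)}{\sin\pi U_j}=\prod_{j=1}^\infty\big(\cos\pi P_jz+\cot\pi U_j\,\sin\pi P_jz\big).
\]
Since $\sum_jP_j\log(e/P_j)<\infty$, we have $\sum_jP_j|\cot\pi U_j|<\infty$ almost surely. Thus the product converges in $H(\CC)$, and $\xi$ is of exponential type.

A primitive $q$-th root of unity is an eigenvalue of $M_n$ with multiplicity
\[
N_n(q):=\sum_{\ell\in q\N}C_{n,\ell}.
\]
To describe it, set
\[
\lambda_n(q):=n^\alpha\sum_{\ell\in q\N}\frac{\alpha\Gamma(\ell-\alpha)}{\Gamma(1-\alpha)\ell!}\ \mbox{ if }\alpha>0,\qquad\lambda_n(q):=\frac{\log n}q\ \mbox{ if }\alpha=0.
\]
There is $c_\alpha>0$ such that $\lambda_n(q)\sim c_\alpha V(n)q^{-1-\alpha}$ as $q\to\infty$, uniformly in $n\ge2$. By \eqref{eq:EC}, the cycles of length at most $n/2$ contribute at most $C\lambda_n(q)$ to $\esp N_n(q)$. The next lemma places no restriction on the size of $\lambda_n(q)$.

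\begin{lemma}\label{lem:mult}
Suppose that $q=q(n)\to\infty$ and $q\le\sqrt n$. The total variation distance between the conditional law of $N_n(q)$ given $\calP$ and the Poisson law with mean $\s\lambda_n(q)$ tends to zero in probability.
\end{lemma}
\begin{proof}
Set $f(u):=\proba(X_u\in q\N)$ and $\Lambda:=\sum_jf(nP_j)$. By \eqref{eq:sep}, $f\le Cq^{-1/2}$. By this bound and Lemma \ref{lem:long}(ii), any fixed number of tables can be ignored, for both $(L_{n,j})$ and $(\wt L_{n,j})$. Apply \eqref{eq:TV} to the tables $j>J$, then the bound of \cite{BH}, and let $J\to\infty$ after $n\to\infty$. It follows that the distance to the Poisson law with mean $\Lambda$ tends to zero almost surely. Poisson laws with means $a$ and $a'$ are within distance $|\sqrt a-\sqrt{a'}|$, as their Hellinger affinity shows. So it remains to prove that
\begin{equation}\label{eq:sqrt}
\sqrt\Lambda-\sqrt{\s\lambda_n(q)}\to0\quad\mbox{in probability.}
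\end{equation}

By absolute continuity we may assume $P_j=r_j/\tau$. Then $\Lambda=G(n/\tau)$ with $G(t):=\sum_jf(tr_j)$. Also $\s=s(\tau)$, where $s(u)=u^{-\alpha}$ if $\alpha>0$ and $s(u)=\theta$ if $\alpha=0$. Fix $u>0$. For $\alpha>0$, Campbell's formula gives $\esp G(n/u)=s(u)\lambda_n(q)$. For $\alpha=0$, it gives
\[
\esp G(n/u)=-\frac\theta q\log\big(1-(1+u/n)^{-q}\big)=s(u)\lambda_n(q)+O\Big(\frac{\log q}q\Big).
\]
In both cases $\esp(\sqrt G-\sqrt{\esp G})^2\le{\rm Var}(G)/\esp G\le Cq^{-1/2}$. Hence
\[
\Delta_n(u):=\Big|\sqrt{G(n/u)}-\sqrt{s(u)\lambda_n(q)}\Big|\to0
\]
in probability for each fixed $u$.

To pass to the random argument $\tau$, insert $1=\sum_jr_j/\tau$ and use the Mecke formula. Adding one point changes $\sqrt G$ by at most $Cq^{-1/4}$. So for $\epsilon>0$ and large $n$,
\[
\proba(\Delta_n(\tau)>2\epsilon)\le\esp\int_0^\infty\frac r{\tau+r}\ind_{\{\Delta_n(\tau+r)>\epsilon\}}\rho(\dd r).
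\]
After the substitution $u=\tau+r$, the right-hand side is the mass of $\{\Delta_n(u)>\epsilon\}$ under a fixed probability measure that is absolutely continuous with respect to $\proba\otimes\dd u$. It therefore tends to zero, which proves \eqref{eq:sqrt}.
\end{proof}

The convergent $p_k/q_k$ gives a zero of $\xi_{n,\gamma}$ of multiplicity $N_n(q_k)$ at
\[
x_{n,k}:=n\Big(\frac{p_k}{q_k}-\gamma\Big),\qquad\frac n{2q_kq_{k+1}}<|x_{n,k}|<\frac n{q_kq_{k+1}}.
\]
Define $k(n)$ by $q_{k(n)}\le\sqrt n<q_{k(n)+1}$, and set
\[
x_n:=x_{n,k(n)},\quad\lambda_n:=\lambda_n(q_{k(n)}),\quad N_n:=N_n(q_{k(n)}),\quad D_n:=-\sum_{k<k(n)}\frac{\lambda_n(q_k)}{x_{n,k}}.
\]
Only $N_n$ is random. Let $\calN$ be a standard Poisson process, independent of $\calP$ and $(U_j)_{j\in\N}$.

\begin{theorem}\label{thm:factor}
Let $\gamma$ be any irrational number, and define $\wt\xi_n\in H(\CC)$ by
\[
\xi_{n,\gamma}(z)=\wt\xi_n(z)\,e^{\s D_nz}\Big(1-\frac z{x_n}\Big)^{N_n}.
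\]
Then $\wt\xi_n\weakto\xi$. Moreover, for every bounded Lipschitz function $F$ on $H(\CC)$,
\[
\lim_{n\to\infty}\sup_{\psi}\Big|\esp\big(F(\wt\xi_n)\psi(\s,N_n)\big)-\esp\big(F(\xi)\psi(\s,\calN(\s\lambda_n))\big)\Big|=0,
\]
where the supremum is over measurable functions with $|\psi|\le1$.
\end{theorem}
\begin{proof}
Set $R_n(z):=\prod_{k\ge0}(1-z/x_{n,k})^{N_n(q_k)}$. Then $\xi_{n,\gamma}/R_n=\prod_jf_{n,L_{n,j}}$, where $f_{n,0}:=1$ and
\[
f_{n,\ell}(z):=\frac{\sin\pi\ell(\gamma+z/n)}{\sin\pi\ell\gamma}\prod_{k:\,q_k\mid\ell}\Big(1-\frac z{x_{n,k}}\Big)^{-1}
\]
is entire.

\emph{Step 1: short cycles.} Fix $A>0$, and let $|z|\le A$ and $\ell\le\epsilon n$, with $\epsilon$ small in terms of $A$. Let $a$ be the integer nearest to $\ell\gamma$, and put $y=\ell\gamma-a$ and $w=\ell z/n$. The function $\sin(\pi u)/u$ has no zeros in $|u|<1$, so
\[
\frac{\sin\pi(y+w)}{\sin\pi y}=\Big(1+\frac wy\Big)\big(1+O(\ell/n)\big).
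\]
If $\ell$ is resonant with index $k$, then $1+w/y=1-z/x_{n,k}$, and this factor cancels in $f_{n,\ell}$. Every convergent with $q_k\mid\ell$ and $p_k/q_k\ne a/\ell$ has $|x_{n,k}|\ge n/(2\ell)$. Since $q_kq_{k+1}$ at least doubles at each step, the sum of $1/|x_{n,k}|$ over these convergents is $O(\ell/n)$. Therefore
\[
\min\Big\{1,\sup_{|z|\le A}|f_{n,\ell}(z)-1|\Big\}\le C\Big(\frac\ell n+g_n(\ell)\ind_{\{\ell\notin\calR\}}\Big).
\]
Applying \eqref{eq:EC} and \eqref{eq:sum g} on dyadic ranges of $\ell$, we obtain
\[
\esp\sum_{\ell\le\epsilon n}C_{n,\ell}\min\Big\{1,\sup_{|z|\le A}|f_{n,\ell}(z)-1|\Big\}\le C\epsilon^{1-\alpha}\log(1/\epsilon).
\]
Also $n^{-1}\sum_{j>J}L_{n,j}\to\sum_{j>J}P_j$ almost surely. Hence $\prod_{j>J}f_{n,L_{n,j}}\to1$ in probability in $H(\CC)$, as $n\to\infty$ and then $J\to\infty$.

\emph{Step 2: long cycles.} For fixed $k$ we have $|x_{n,k}|\to\infty$, and $L_{n,j}/n\to P_j$. By Lemma \ref{lem:long}, for fixed $J$ the difference between $\prod_{j\le J}f_{n,L_{n,j}}$ and
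\[
\xi_n^{(J)}(z):=\prod_{j\le J}\frac{\sin\pi(L_{n,j}\gamma+P_jz)}{\sin\pi L_{n,j}\gamma}
\]
tends to zero in probability. (The product is defined for all large $n$ almost surely.)

\emph{Step 3: the convergents.} We claim that, in probability in $H(\CC)$,
\begin{equation}\label{eq:other}
e^{-\s D_nz}\prod_{k\ne k(n)}(1-z/x_{n,k})^{N_n(q_k)}\to1.
\end{equation}
With probability tending to one, only table $1$ can be longer than $n/2$. By Lemma \ref{lem:long}(ii), it contributes $o_\proba(1)$ to each random sum below. We may thus use the first moment bound $C\lambda_n(q)$ for $N_n(q)$.

Put $\epsilon_n:=V(n)n^{-(1+\alpha)/2}$ and $\eta:=(1-\alpha)/4$, so that $n^\eta\epsilon_n\to0$. First, $\sum_{k>k(n)}\lambda_n(q_k)\le C\epsilon_n$. So with probability tending to one, $N_n(q_k)=0$ for all $k>k(n)$. Next, $q_{k+1}\le\sqrt n$ for $k<k(n)$, and hence
\begin{equation}\label{eq:second}
\sum_{k<k(n)}\frac{\lambda_n(q_k)}{x_{n,k}^2}\le C\frac{V(n)}{n^2}\sum_{k<k(n)}q_k^{1-\alpha}q_{k+1}^2\le C\epsilon_n.
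\end{equation}
Thus $\sum_{k<k(n)}N_n(q_k)/x_{n,k}^2\to0$ in probability. By Taylor expansion of the logarithm, \eqref{eq:other} reduces to
\begin{equation}\label{eq:centered}
\sum_{k<k(n)}\frac{N_n(q_k)-\s\lambda_n(q_k)}{x_{n,k}}\to0\quad\mbox{in probability.}
\end{equation}
The indices with $q_{k+1}\le n^\eta q_k$ are negligible, because
\begin{equation}\label{eq:small jumps}
\sum_{k<k(n):\,q_{k+1}\le n^\eta q_k}\frac{\lambda_n(q_k)}{|x_{n,k}|}\le CV(n)n^{\eta-1}\sum_{k<k(n)}q_k^{1-\alpha}\le Cn^\eta\epsilon_n.
\end{equation}
There are at most $1/(2\eta)$ other indices, and they tend to infinity with $n$. For each of them, Lemma \ref{lem:mult} gives $N_n(q_k)-\s\lambda_n(q_k)=O_\proba(\lambda_n(q_k)^{1/2})$. Now \eqref{eq:centered} follows from \eqref{eq:second}.

\emph{Step 4: conclusion.} Let $\xi^{(J)}$ be the product of the first $J$ factors of $\xi$. We have $\xi_n^{(J)}\weakto\xi^{(J)}$ and $\xi^{(J)}\to\xi$. Steps 1--3 therefore show that $\wt\xi_n-\xi_n^{(J)}\to0$ in probability, as $n\to\infty$ and then $J\to\infty$. By Lemma \ref{lem:long}(ii), with probability tending to one $N_n$ equals the corresponding count over the tables $j>J+1$. So Lemma \ref{lem:long}(i) gives, uniformly in $\psi$,
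\[
\esp\big(F(\xi_n^{(J)})\psi(\s,N_n)\big)=\esp\Big(\esp\big(F(\xi^{(J)})\mid\calP\big)\,\psi(\s,N_n)\Big)+o(1).
\]
By Lemma \ref{lem:mult}, we may replace $N_n$ by $\calN(\s\lambda_n)$ on the right-hand side, again uniformly in $\psi$. Letting $J\to\infty$ completes the proof.
\end{proof}

\section{Subsequential limits and a phase transition}\label{sec:class}
Let $\mathbb B$ be a standard Brownian motion, independent of $\calP$ and $(U_j)_{j\in\N}$. For $d\in\R$, $\lambda>0$, $x\in\R\setminus\{0\}$ and $v\ge0$, set
\[
\calE^{\rm P}_{d,\lambda,x}(z):=e^{d\s z}\Big(1-\frac zx\Big)^{\calN(\lambda\s)},\qquad\calE^{\rm G}_{d,v}(z):=\exp\Big(d\s z+\mathbb B(v\s)z-\frac{v\s z^2}2\Big).
\]
Put $\alpha_*:=(\sqrt5-1)/2$. For $\alpha>\alpha_*$, let $\mathcal L$ be the set of the laws of all the functions $\xi\calE^{\rm P}_{d,\lambda,x}$ and $\xi\calE^{\rm G}_{d,v}$. For $\alpha\le\alpha_*$, let $\mathcal L$ consist only of the laws of $\xi\calE^{\rm P}_{0,\lambda,x}$ and $\xi\calE^{\rm G}_{d,0}$.

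\begin{theorem}\label{thm:class}
For every irrational $\gamma$, every subsequential limit in distribution of $(\xi_{n,\gamma})_{n\in\N}$ belongs to $\mathcal L$. For all $\gamma$ in a residual set, every element of $\mathcal L$ is such a limit.
\end{theorem}
The functions $\xi\calE^{\rm G}_{d,v}$ with $v>0$ have order two, and all the others are of exponential type. So limits of order two exist if and only if $\alpha>\alpha_*$.
\begin{proof}
Set $\calE_n(z):=e^{\s D_nz}(1-z/x_n)^{\calN(\s\lambda_n)}$. Suppose that along a subsequence $\calE_n$ converges in law, for each value of $\s$, to one of the functions $\calE$ above. Apply Theorem \ref{thm:factor} with $\psi$ a bounded continuous function of $\calE_n$. This gives joint convergence of the two factors, so $\xi_{n,\gamma}\weakto\xi\calE$ along that subsequence.

Now let $\xi_{n,\gamma}$ converge along a subsequence. The Taylor coefficients at zero of $\log\xi_{n,\gamma}-\log\wt\xi_n$ are tight along it. By Lemma \ref{lem:mult}, so are
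\[
\s D_n-\calN(\s\lambda_n)/x_n\quad\mbox{and}\quad\calN(\s\lambda_n)/x_n^2.
\]
Passing to further subsequences whenever needed, we assume $\lambda_n\to\lambda\in[0,\infty]$ and $x_n\to x\in[-\infty,\infty]$. There are three cases.

If $\lambda=0$, tightness forces $D_n$ to be bounded, say $D_n\to d$. Then $\calE_n\weakto\calE^{\rm G}_{d,0}$.

If $0<\lambda<\infty$, tightness forces $x\ne0$, and then we may assume $D_n\to d\in\R$. The limit is $\calE^{\rm P}_{d,\lambda,x}$ if $x$ is finite, and $\calE^{\rm G}_{d,0}$ otherwise.

If $\lambda=\infty$, tightness lets us assume $\lambda_n/x_n^2\to v<\infty$, and then $D_n-\lambda_n/x_n\to d\in\R$. In particular $|x_n|\to\infty$. A second order expansion of $\log\calE_n$ and the central limit theorem for $\calN$ give the limit $\calE^{\rm G}_{d,v}$.

This proves the first assertion for $\alpha>\alpha_*$. For $\alpha\le\alpha_*$, use the bound
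\[
|D_n|\le C\frac{V(n)}n\sum_{k<k(n)}q_k^{-\alpha}q_{k+1}.
\]
For $\alpha=0$ it gives $D_n\to0$. For $\alpha>0$ it gives $D_n=o(n^{\alpha-1}q_{k(n)})$. If also $\lambda>0$, then $q_{k(n)}\le Cn^{\alpha/(1+\alpha)}$. The inequality $\alpha/(1+\alpha)\le1-\alpha$ is equivalent to $\alpha\le\alpha_*$, so again $D_n\to0$. Hence $d=0$ in the second case. In the third case $\lambda_n/x_n$ is bounded, so $v=0$.

For the second assertion, fix a target $(d,\lambda,x)$, with $d=0$ if $\alpha\le\alpha_*$. We show that every finite string of partial quotients has a finite extension for which $(D_n,\lambda_n,x_n)$ is arbitrarily close to the target at some arbitrarily large $n$, whatever the later partial quotients are. First append a run of ones ending at index $k$. All limits below are as $k\to\infty$ with a fixed parity.

If $d=0$, put $k'=k$, with $(-1)^{k'+1}$ the sign of $x$, and choose $n$ such that $\lambda_n(q_{k'})\to\lambda$.

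If $d\ne0$, let $(-1)^k$ be the sign of $d$. We choose $a_{k+1}$ and $n$ such that
\[
c_\alpha n^\alpha q_{k+1}^{-1-\alpha}\to\lambda\quad\mbox{and}\quad c_\alpha n^{\alpha-1}q_k^{-\alpha}q_{k+1}\to|d|.
\]
Eliminating $n$, this requires $q_{k+1}\sim Cq_k^{\alpha^2/(\alpha^2+\alpha-1)}$ for a specified $C$. The exponent exceeds one because $\alpha_*<\alpha<1$, so the choice is possible. Let $k'\in\{k+1,k+2\}$ be such that $(-1)^{k'+1}$ is the sign of $x$, and take $a_{k+2}=1$ if $k'=k+2$. Then $q_{k'}\sim q_{k+1}$.

In both cases $q_{k'}=o(\sqrt n)$, so we can choose $a_{k'+1}$ with $q_{k'+1}\sim n/(|x|q_{k'})$. Then $k(n)=k'$ and $\lambda_n\to\lambda$, and $x_n\to x$ by \eqref{eq:CF}. When $d\ne0$, the term of index $k$ in $D_n$ tends to $d$. All other terms are negligible by \eqref{eq:small jumps}. Thus $D_n\to d$.

Each finite string defines an open set of irrationals. By Baire's theorem, for a residual set of $\gamma$, every point of a countable dense set of targets is a limit point of $(D_n,\lambda_n,x_n)$. The same then holds for every target, which yields all the laws $\xi\calE^{\rm P}_{d,\lambda,x}$ in $\mathcal L$. The set of subsequential limits is closed, and the remaining laws are obtained as follows. As $\lambda\to\infty$,
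\[
\calE^{\rm P}_{0,\lambda,-\lambda/d}\weakto\calE^{\rm G}_{d,0}\ \ (d\ne0),\qquad\calE^{\rm P}_{d+\sqrt{\lambda v},\,\lambda,\,\sqrt{\lambda/v}}\weakto\calE^{\rm G}_{d,v}\ \ (v>0),
\]
and $\calE^{\rm P}_{0,\lambda,1}\weakto1$ as $\lambda\to0$, in each case for every value of $\s$.
\end{proof}

\section{A necessary and sufficient condition for convergence}\label{sec:iff}
Let $\Xi_{n,\gamma}$ be the point process of the zeros of $\xi_{n,\gamma}$. Its points are the numbers $n(t-\gamma)$ such that $e^{2\pi\ii t}$ is an eigenvalue of $M_n$, counted with multiplicity. As in \cite{GW}, almost sure weak convergence with respect to $\calP$ means that the conditional laws given $\calP$ converge weakly almost surely.

\begin{theorem}\label{thm:iff}
For irrational $\gamma$, the following are equivalent.
\begin{enumerate}
\item[(i)] $V(q_{k+1})/q_k\to0$.
\item[(ii)] $\xi_{n,\gamma}$ converges to $\xi$ in $H(\CC)$ almost surely weakly with respect to $\calP$.
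\item[(iii)] $\xi_{n,\gamma}$ converges in distribution in $H(\CC)$ to some limit.
\item[(iv)] $\Xi_{n,\gamma}$ converges in distribution, for the vague topology, to some locally finite point process.
\end{enumerate}
The null set in {\rm(ii)} can be chosen to be the same for all $\gamma$ satisfying {\rm(i)}.
\end{theorem}
For $\alpha>0$, condition (i) says that $q^{1/\alpha}\|q\gamma\|\to\infty$. It holds for all algebraic irrationals by Roth's theorem, and fails on a set of Hausdorff dimension $2\alpha/(1+\alpha)$ by the Jarn\'ik--Besicovitch theorem; see \cite{Bu}.
\begin{proof}
Clearly (ii) implies (iii). Since $\xi_{n,\gamma}(0)=1$, Hurwitz's theorem shows that (iii) implies (iv).

Assume (iv), with limit $\Xi$, and suppose that $V(q_{k+1})\ge cq_k$ along a sequence of indices $k$ of the same parity. Along it $q_{k+1}/q_k\to\infty$. Take any $x$ with sign $(-1)^{k+1}$, and let $n=\lceil x/(p_k/q_k-\gamma)\rceil$. Then $n\sim|x|q_kq_{k+1}$, $x_{n,k}\to x$, and $\lambda_n(q_k)$ is bounded away from zero. By Lemma \ref{lem:mult}, $\Xi_{n,\gamma}$ has a point at $x_{n,k}$ with probability bounded away from zero. The portmanteau theorem, applied to shrinking closed intervals around $x$, gives $\proba(\Xi(\{x\})\ge1)>0$. This holds for every $x$ in a half-line. It contradicts Fubini's theorem, since $\Xi$ has countably many points. So (iv) implies (i).

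It remains to prove that (i) implies (ii).

\emph{Step 1: regularity of the frequencies.} Almost surely there is a finite $C$ such that
\begin{align}
\sum_j\min\{1,uP_j\}&\le CV(u),&&u\ge2,\label{eq:R1}\\
\#\{j:t\le P_j\le(1+h)t\}&\le C\big(ht^{-\alpha}+\log V(9/t)\big),&&t,h\in(0,1].\label{eq:R2}
\end{align}
Indeed, we may assume $P_j=r_j/\tau$. The points $\rho((r_j,\infty))$ form a Poisson process of rate one. For integers $0\le i<i'$, the Chernoff bound shows that $[i,i']$ contains more than $2(i'-i)+3\log(i'+2)$ of them with probability at most $(i'+2)^{-3}$. The Borel--Cantelli lemma and \eqref{eq:rho} then give \eqref{eq:R2}, together with $\#\{j:P_j>t\}\le CV(9/t)$. Integrating the last bound gives \eqref{eq:R1}.

From now on we fix frequencies satisfying \eqref{eq:R1} and \eqref{eq:R2}. These conditions do not involve $\gamma$. On a compact set, the factor of an $\ell$-cycle in $\xi_{n,\gamma}$ is $1+O(\ell/(n\|\ell\gamma\|))$. By Lemma \ref{lem:long}(i) and \eqref{eq:TV}, it suffices to prove
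\begin{equation}\label{eq:tail}
\lim_{J\to\infty}\limsup_{n\to\infty}\sum_{j>J}\esp g_n(\wt L_{n,j})=0.
\end{equation}
Take $b=1/2$ if $\alpha=0$. If $\alpha>0$, choose $b$ with
\[
\frac{2\alpha}{1+2\alpha}<b<\min\Big\{\frac23,\frac{2\alpha}{1+\alpha}\Big\}.
\]
In both cases $n^{-b/2}V(n^{1-b})\to0$.

\emph{Step 2: tables with $u=nP_j\ge n^b/2$.} By \eqref{eq:R1} there are $O(V(n^{1-b}))$ such tables. By \eqref{eq:CF}, any $q_k$ consecutive integers include at most $4\delta q_k+1$ solutions of $\|\ell\gamma\|\le\delta$. Thus \eqref{eq:unimodal} gives, for every $k$,
\[
\proba(\|X_u\gamma\|\le\delta)\le(4\delta q_k+1)(q_k^{-1}+u^{-1/2}).
\]
For $\delta\ge1/n$, choose the last $k$ with $q_k\le\max\{n^{b/2},1/\delta\}$. This index satisfies $\delta q_{k+1}>1$ and belongs to $I_n:=\{k:q_{k+1}>n^{b/2},\ q_k\le n\}$. Hence
\[
\proba(\|X_u\gamma\|\le\delta)\le C\Big(\min\{1,\delta\}+n^{-b/2}+\sum_{k\in I_n}q_k^{-1}\ind_{\{\delta q_{k+1}>1\}}\Big).
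\]
We also have $\esp g_n(X_u)\le\proba(X_u>2u)+\int_0^1\proba(\|X_u\gamma\|\le2P_j/y)\dd y$ and $\proba(X_u>2u)\le1/u$. Summing over $j$ and using \eqref{eq:R1}, these tables contribute to \eqref{eq:tail} at most
\[
C\sum_{j>J}P_j\log\frac e{P_j}+Cn^{-b/2}V(n^{1-b})+C\sum_{k\in I_n}\frac{V(q_{k+1})}{q_k}.
\]
We check that the last sum tends to zero. Note that $\min I_n\to\infty$, and pick $\eta>0$ with $\alpha(1+\eta)<1$. The terms with $q_{k+1}\le q_k^{1+\eta}$ lie in the tail of a convergent series. The number of other terms is bounded, because $n^{b/2}<q_k\le n$ for all but one $k\in I_n$. Each of them tends to zero by (i).

\emph{Step 3: tables with $nP_j<n^b/2$.} By \eqref{eq:Cheb} and \eqref{eq:R1}, the sum of $\proba(\wt L_{n,j}>n^b)$ over these tables is $O(n^{-b}V(n^{1-b}))=o(1)$. It remains to show that
\[
\sum_{\ell\le n^b}\phi_n(\ell)g_n(\ell)\to0,\quad\mbox{where }\phi_n(\ell):=\sum_j\proba(\wt L_{n,j}=\ell).
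\]
For $1\le\ell\le n^b$ we claim that
\begin{equation}\label{eq:phi}
\phi_n(\ell)\le C\big(n^\alpha\ell^{-1-\alpha}+\ell^{-1/2}\log n\big).
\end{equation}
The tables with $nP_j<\ell/2$ contribute $O(V(n/\ell)/\ell)$, by \eqref{eq:Cheb} and \eqref{eq:R1}. For the others, Stirling's formula gives $\proba(X_u=\ell)\le\ell^{-1/2}e^{-(\sqrt u-\sqrt\ell)^2}$. By \eqref{eq:R2}, every unit interval in $[\sqrt{\ell/2},\infty)$ contains $O((n/\ell)^\alpha\ell^{-1/2}+\log n)$ of the numbers $\sqrt{nP_j}$. Summing over these intervals proves \eqref{eq:phi}.

By \eqref{eq:phi} and \eqref{eq:sum g} on dyadic ranges,
\[
\sum_{\ell\le n^b,\ \ell\notin\calR}\phi_n(\ell)g_n(\ell)\le C\big(n^{-(1-b)(1-\alpha)}+n^{3b/2-1}\big)\log^2n\to0.
\]
If $\ell$ is resonant with index $k$, then $g_n(\ell)=\min\{1,|x_{n,k}|^{-1}\}$. So we are left with proving
\begin{equation}\label{eq:res}
\sum_k\Phi_k\min\{1,|x_{n,k}|^{-1}\}\to0,\quad\mbox{where }\Phi_k:=\sum_{\ell\le n^b,\ q_k\mid\ell}\phi_n(\ell).
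\end{equation}

Suppose $\alpha>0$. By \eqref{eq:phi}, $\Phi_k\le Cn^\alpha q_k^{-1-\alpha}+Cn^{b/2}q_k^{-1}\log n$. The first term contributes at most
\[
C\sum_k\frac{q_{k+1}^\alpha}{q_k}\min\{|x_{n,k}|^\alpha,|x_{n,k}|^{\alpha-1}\}.
\]
The minima have a bounded sum, and each tends to zero for fixed $k$. So this contribution vanishes by (i). For the second term, (i) gives $q_{k+1}\le Cq_k^{1/\alpha}$, and hence $\min\{1/q_k,q_{k+1}/n\}\le Cn^{-\alpha/(1+\alpha)}$. Only $O(\log n)$ indices have $\Phi_k\ne0$, so its contribution is $O(n^{b/2-\alpha/(1+\alpha)}\log^2n)=o(1)$.

Suppose $\alpha=0$. Then $\Phi_k\le C\log n$ by \eqref{eq:R1}, so the indices with $q_{k+1}\le n^{1/4}$ contribute $O(n^{-1/2}\log n)$. For the other indices, (i) gives $q_k/\log n\to\infty$ uniformly. By \eqref{eq:unimodal}, \eqref{eq:Cheb}, \eqref{eq:R1}, and \eqref{eq:R2} with $h=1$,
\[
\Phi_k\le\frac C{q_k}\sum_j\min\{1,nP_j\}+\sum_{j:\,nP_j\ge q_k/2}(nP_j)^{-1/2}\le C\frac{\log n}{q_k}+C\frac{\log\log n}{\sqrt{q_k}}.
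\]
The sum of these bounds over $k$ tends to zero. This proves \eqref{eq:res}, and the theorem.
\end{proof}

\subsection{Comparison with the Karlin model}
The preceding proof used the local estimate \eqref{eq:R2}, and some information of this kind is indispensable. Let $P_1\ge P_2\ge\cdots>0$ now be deterministic with sum one, and define $L_{n,j}$, $\xi_{n,\gamma}$ and $\xi$ as before. The irrationality exponent $\mu(\gamma)\ge2$ is the supremum of those $\mu$ for which $\|q\gamma\|\le q^{1-\mu}$ infinitely often.

\begin{theorem}\label{thm:Karlin}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $P_j=O(j^{-1/\alpha})$ and $\gamma$ is irrational with $\mu(\gamma)<1+1/(2\alpha)$, then $\xi_{n,\gamma}\weakto\xi$.
\item[(b)] There are frequencies with $P_j\sim cj^{-1/\alpha}$ such that $(\xi_{n,\gamma})_{n\in\N}$ fails to be tight for every irrational $\gamma$ with $\mu(\gamma)>1+1/(2\alpha)$. If $\alpha>1/2$, this includes all irrational $\gamma$.
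\end{enumerate}
\end{theorem}
\begin{proof}
(a) We verify \eqref{eq:tail}. There is $\beta\in[1,1/(2\alpha))$ with $\|q\gamma\|\ge cq^{-\beta}$ for all $q\in\N$. Distinct integer solutions of $\|\ell\gamma\|\le\delta$, including $\ell=0$, then differ by at least $c\delta^{-1/\beta}$. By \eqref{eq:sep}, with $u=nP_j$,
\[
\esp\big(g_n(X_u)\ind_{\{X_u\le2u\}}\big)\le C\int_0^1(2P_j/y)^{1/(2\beta)}\dd y\le CP_j^{1/(2\beta)},
\]
which is summable in $j$. Also $g_n(\ell)\le C\ell^{1+\beta}/n$ and $\esp(X_u^{1+\beta}\ind_{\{X_u>2u\}})\le C\min\{1,u\}$. So the events $\{X_u>2u\}$ contribute $O(n^{\alpha-1})$ in total.

(b) Put $j_1=1$ and $j_{i+1}=j_i+m_i$, where $m_i=\lceil j_i/\log(j_i+2)\rceil$. Set $P_j=cj_i^{-1/\alpha}$ for $j_i\le j<j_{i+1}$, with $c$ the normalizing constant. Then $P_j\sim cj^{-1/\alpha}$ and $m_{i+1}/m_i\to1$.

Take $\beta>1/(2\alpha)$ and a sequence $q\to\infty$ with $\|q\gamma\|\le q^{-\beta}$. For each $q$ choose a block with $m_i\sim\sqrt q$. Its common frequency is $P=q^{-1/(2\alpha)+o(1)}$. Let $n=\lceil q/P\rceil$. Each table of the block has $\proba(\wt L_{n,j}=q)\sim(2\pi q)^{-1/2}$, and $m_iP\to0$. By \eqref{eq:TV}, a cycle of length $q$ exists with probability bounded away from zero. It gives a zero of $\xi_{n,\gamma}$ of modulus
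\[
n\|q\gamma\|/q\le q^{1/(2\alpha)-\beta+o(1)}\to0.
\]
Since $\xi_{n,\gamma}(0)=1$, this is incompatible with tightness in $H(\CC)$.
\end{proof}

\section{Limit fluctuations on the unit circle for \texorpdfstring{$(0,\theta)$}{(0,theta)}-permutations}\label{sec:CLT}
We return to the Chinese restaurant process, with $\alpha=0$, and consider the denominator in \eqref{eq:xi_n}. With the principal branch of the logarithm, write
\[
\log\chi_n(e^{2\pi\ii\gamma})=\sum_{\ell=1}^nC_{n,\ell}h(\ell\gamma),\qquad h(t):=\log(1-e^{2\pi\ii t}).
\]
For $\gamma$ of finite type, the convergence below is due to \cite{HKOS} when $\theta=1$; see \cite{Z,DZ} for general $\theta$. As in those papers, we compare the cycle counts with independent Poisson variables.

\begin{theorem}\label{thm:CLT}
Let $\alpha=0$, $\theta>0$, and let $\gamma$ be irrational. If $\log q_{k+1}=o(q_k)$, then
\[
\frac{\log\chi_n(e^{2\pi\ii\gamma})}{\sqrt{(\theta\pi^2/12)\log n}}\weakto Z_1+\ii Z_2,
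\]
where $Z_1,Z_2$ are independent standard normal variables. Otherwise, the real part of the left-hand side is not tight.
\end{theorem}
\begin{proof}
Suppose that $\log q_{k+1}\ge cq_k$ along a subsequence, and let $n=\lfloor q_{k+1}^{1/(2\theta+3)}\rfloor$. Then $q_k=O(\log n)$, so $\lambda_n(q_k)$ is bounded away from zero. By Lemma \ref{lem:mult}, with probability bounded away from zero some cycle length $\ell$ is divisible by $q_k$. This length satisfies $\|\ell\gamma\|\le n/q_{k+1}\le n^{-2\theta-2}$. With probability tending to one there are at most $2\theta\log n$ cycles, and always ${\rm Re}\,h\le\log2$. So $\log|\chi_n(e^{2\pi\ii\gamma})|\le-\log n$ with probability bounded away from zero, and tightness fails.

Now assume $\log q_{k+1}=o(q_k)$. Set $T=\log n$, $\ell_0=\exp(T^{1/5})$, $\ell_1=n/T$ and $\delta=T^{-2}$. Let $k_*$ be the last index with $q_{k_*}\le\ell_0^{1/3}$. Then
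\begin{equation}\label{eq:k*}
\frac{\log q_{k_*+1}}{q_{k_*}}+T\sum_{k>k_*}\frac1{q_k}\to0.
\end{equation}
A cycle longer than $n/2$ contributes $O_\proba(1)$ by Lemma \ref{lem:long}(i), and we discard it.

A resonant length with index $k$ has the form $mq_k$ with $m\le q_{k+1}$, by \eqref{eq:CF}. So \eqref{eq:EC} and \eqref{eq:k*} show that, with probability tending to one, no cycle has a resonant length with index $k\ge k_*$. Resonant lengths with a smaller index satisfy $\ell\le\ell_0$ and $\|\ell\gamma\|\ge1/(2\ell_0)$. The last bound also holds for nonresonant $\ell\le\ell_0$, by Legendre's theorem. There are $O_\proba(\log\ell_0)$ cycles of length at most $\ell_0$, so their total contribution is $O_\proba(T^{2/5})$.

By \eqref{eq:EC} and \eqref{eq:count}, the expected number of cycles with a nonresonant length and $\|\ell\gamma\|\le\delta$ is $O(\delta T)=o(1)$. For $\ell>\ell_0$ we may therefore replace $h$ by $h_\delta(t):=h(t)\ind_{\{\|t\|>\delta\}}$, which is $O(\log T)$. The cycles longer than $\ell_1$ then contribute $O_\proba(\log^2T)$. Since $\ell_1=o(n)$, the vector $(C_{n,\ell})_{\ell\le\ell_1}$ is within total variation distance $o(1)$ of a vector of independent Poisson variables $W_\ell$ with means $\theta/\ell$ \cite{ABT}. It remains to study
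\[
S_n:=\sum_{\ell_0<\ell\le\ell_1}W_\ell h_\delta(\ell\gamma).
\]

Let $\psi$ be ${\rm Re}\,h_\delta$, ${\rm Im}\,h_\delta$, or a product of two of these. Its total variation $v_\psi$ on the circle is $O(\log^2T)$. By the Denjoy--Koksma inequality \cite{H}, the sum of $\psi(\ell\gamma)-\int_0^1\psi$ over any $q_k$ consecutive integers has modulus at most $v_\psi$. Let $q(L)$ be the largest $q_k\le\sqrt L$. The sum over $\ell\le L$ then has modulus at most $2v_\psi L/q(L)$. For $L>\ell_0$ we have $q(L)\ge q_{k_*}$, with equality only if $L<q_{k_*+1}^2$. Summation by parts and \eqref{eq:k*} give
\[
\bigg|\sum_{\ell_0<\ell\le\ell_1}\frac{\psi(\ell\gamma)-\int_0^1\psi}\ell\bigg|\le Cv_\psi\bigg(1+\sum_{\ell_0<L\le n}\frac1{Lq(L)}\bigg)=O(\log^2T).
\]
The real and imaginary parts of $h$ have mean zero, are orthogonal, and have squared $L^2$ norm $\pi^2/12$. Also $\int_0^1h_\delta=O(\delta\log T)$. Hence $\esp S_n=O(\log^2T)$, and the covariance matrix of $({\rm Re}\,S_n,{\rm Im}\,S_n)/\sqrt T$ tends to $\theta\pi^2/12$ times the identity. The jumps of the compound Poisson variable $S_n$ are $O(\log T)=o(\sqrt T)$, so the central limit theorem follows.
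\end{proof}

We end with two remarks.

\begin{remark}
Under \eqref{eq:cond}, the proof of Theorem \ref{thm:iff} also describes the evolution in $n$. Given $\calP$, the sequence $(\xi_{n+m,\gamma})_{m\ge0}$ converges in finite-dimensional distributions to a stationary sequence of copies of $\xi$. At each step one index $j$ is drawn with probability $P_j$, and $U_j$ is replaced by $U_j+\gamma$. Indeed, \eqref{eq:tail} applies at each time separately, and the new customers are conditionally independent of the old ones. Similarly, Lemma \ref{lem:long}(i) applied to the increments shows that the limits at times $\lfloor nt_1\rfloor,\dots,\lfloor nt_m\rfloor$, with $0<t_1<\cdots<t_m$, are conditionally independent. This contrasts with the continuous limit processes found in \cite{GW} off the unit circle.
\end{remark}

\begin{remark}
Theorem \ref{thm:class} concerns laws averaged over the frequencies. When \eqref{eq:cond} fails, we have not classified the limits of the conditional laws given $\calP$ along subsequences that depend on the frequencies. Theorem \ref{thm:Karlin} leaves open the boundary case $\mu(\gamma)=1+1/(2\alpha)$.
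\end{remark}

\begin{thebibliography}{99}
\bibitem{ABT} Arratia, R., Barbour, A.~D., and Tavar\'e, S. (1992). Poisson process approximations for the Ewens sampling formula. \emph{Ann. Appl. Probab.}, 2(3):519--535.

\bibitem{Ba} Bahier, V. (2019). Characteristic polynomials of modified permutation matrices at microscopic scale. \emph{Stochastic Process. Appl.}, 129(11):4335--4365.

\bibitem{BKW} Banderier, C., Kuba, M., and Wallner, M. (2024). Phase transitions of composition schemes: Mittag-Leffler and mixed Poisson distributions. \emph{Ann. Appl. Probab.}, 34(5):4635--4693.

\bibitem{BH} Barbour, A.~D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95(3):473--480.

\bibitem{BD} Ben Arous, G. and Dang, K. (2015). On fluctuations of eigenvalues of random permutation matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 51(2):620--647.

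\bibitem{Bu} Bugeaud, Y. (2004). \emph{Approximation by Algebraic Numbers}. Cambridge University Press.

\bibitem{CNN} Chhaibi, R., Najnudel, J., and Nikeghbali, A. (2017). The circular unitary ensemble and the Riemann zeta function: the microscopic landscape and a new approach to ratios. \emph{Invent. Math.}, 207(1):23--113.

\bibitem{CZ} Cook, N. and Zeitouni, O. (2020). Maximum of the characteristic polynomial for a random permutation matrix. \emph{Comm. Pure Appl. Math.}, 73(8):1660--1731.

\bibitem{DZ} Dang, K. and Zeindler, D. (2014). The characteristic polynomial of a random permutation matrix at different points. \emph{Stochastic Process. Appl.}, 124(1):411--439.

\bibitem{GW} Garza, J. and Wang, Y. (2024). Limit theorems for random permutations induced by Chinese restaurant processes. arXiv:2412.02162.

\bibitem{GW2} Garza, J. and Wang, Y. (2026). Second-order fluctuations for a phase transition in random partitions. arXiv:2607.01946.

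\bibitem{HKOS} Hambly, B.~M., Keevash, P., O'Connell, N., and Stark, D. (2000). The characteristic polynomial of a random permutation matrix. \emph{Stochastic Process. Appl.}, 90(2):335--346.

\bibitem{H} Herman, M.~R. (1979). Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 49:5--233.

\bibitem{K} Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.}, 17:373--401.

\bibitem{KS} Keating, J.~P. and Snaith, N.~C. (2000). Random matrix theory and $\zeta(1/2+it)$. \emph{Comm. Math. Phys.}, 214(1):57--89.

\bibitem{Lu} Lu, Z. (2026). Spectral extremes under exact cycle conditioning. arXiv:2609.13331.

\bibitem{NN} Najnudel, J. and Nikeghbali, A. (2013). The distribution of eigenvalues of randomized permutation matrices. \emph{Ann. Inst. Fourier}, 63(3):773--838.

\bibitem{P} Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875. Springer.

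\bibitem{PY} Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.}, 25(2):855--900.

\bibitem{W} Wieand, K. (2000). Eigenvalue distributions of random permutation matrices. \emph{Ann. Probab.}, 28(4):1563--1587.

\bibitem{Z} Zeindler, D. (2013). Central limit theorem for multiplicative class functions on the symmetric group. \emph{J. Theoret. Probab.}, 26(4):968--996.
\end{thebibliography}
\end{document}
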